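# Minimum Bounded Degree Spanning Trees in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans showed how to find, in polynomial time, a spanning tree of maximum degree at most $k+2$ that costs no more than the best tree of maximum degree $k$. He asked for a fast combinatorial way around the linear program on which his algorithm rests. We obtain the same guarantee, for every $k$ and for non-uniform degree bounds, with a randomized algorithm that runs in time $m^{1+o(1)}\log^{O(1)}C$ on graphs with $m$ edges and integer costs of absolute value at most $C$. The algorithm consists of polylogarithmically many minimum cost flow computations and near-linear additional work. It combines a small flow network that approximates the spanning tree polytope around a given tree with a form of iterative relaxation that needs no exact extreme points. Lower bounds on the degrees can be handled as well, with a larger constant violation.

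## 1 Introduction

An instance of the Minimum Bounded Degree Spanning Tree (MBDST) problem consists of a connected graph $G=(V,E)$ with $m$ edges, edge costs $c$, and an integer bound $u(v)$ for each vertex. We seek a cheapest spanning tree $T$ with $d_T(v)\le u(v)$ for all $v$, and write $OPT$ for its cost. Throughout, the costs are integers of either sign, with absolute value at most $C$, where $C\ge2$.

For $x\in\mathbb R^E$, let $d_x(v)$ be the sum of $x$ over the edges at $v$. The standard lower bound on $OPT$ is
$$LP=\min\{c(x):\ x \text{ in the spanning tree polytope of } G,\ \ d_x(v)\le u(v)\text{ for all } v\}.$$

Goemans [13] turns an optimal extreme point of this relaxation into a tree of cost at most $LP$ that exceeds each bound by at most 2. He observes that solving the relaxation is the bottleneck, and asks whether a fast combinatorial algorithm can supply the sparse set of edges that his rounding needs. Our result is that his guarantee can be reached in almost-linear time, without ever finding that extreme point.

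**Theorem 1.** *Suppose that the relaxation is feasible. With high probability, the algorithm of Figure 1 yields a spanning tree $T$ with $d_T(v)\le u(v)+2$ for all $v$ and $c(T)<LP+1$, and hence $c(T)\le OPT$. It solves $\log^{O(1)}(mC)$ minimum cost flow problems with $O(m\log^2m)$ arcs each, and does $m\log^{O(1)}(mC)$ further work. Its running time is $m^{1+o(1)}\log^{O(1)}C$.*

"With high probability" means with failure probability at most $m^{-a}$, for any fixed $a$. The running time does not depend on the size of the degree bounds.

Singh and Lau [20] reduced the violation from 2 to 1 by solving a sequence of linear programs exactly. Their degree bound remains better than ours, and we return to it in Section 4. To our knowledge, all earlier algorithms with optimum cost and constant additive violation compute extreme points of the relaxation.

The combinatorial algorithms of Könemann and Ravi [17] and Chaudhuri et al. [6] lose a constant factor in the degrees. The near-linear time algorithm of Chekuri, Quanrud and Torres [7] loses a factor $1+\varepsilon$ and an additive logarithmic term. Without costs, Fürer and Raghavachari [12] achieve violation 1. Their running time was recently improved to $\tilde O(m|V|^{3/4})$ [2], and then, for minimizing the maximum degree, to $m|V|^{1/2+o(1)}$ [3].

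The proof can be outlined as follows. At an extreme point, a constant fraction of the constrained vertices meet so few edges of the support that their constraints can be dropped. So $O(\log m)$ rounds of iterative relaxation suffice, and the task is to make one round fast. There are two obstacles.

The first is accuracy. We need degrees correct to within a small additive constant. First-order methods that call a minimum spanning tree routine need a number of iterations growing polynomially with the degrees to achieve this. We replace that routine by one whose trees already have the right degrees up to an additive polylogarithmic term. For any tree $T$, we construct a projection $Z$ of a flow polytope of near-linear size such that the spanning tree polytope $P$ satisfies
$$T+\tfrac1q\,(Z-T)\ \subseteq\ P\ \subseteq\ Z,\qquad q=O(\log^2 m).$$
Approximate degree constraints fit into the same network. Optimizing over $Z$ and taking a step of length $1/q$ therefore makes geometric progress. A merging procedure then brings us back to a single tree.

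The second obstacle is that an approximate optimum need not be sparse. We perturb the costs at random and enforce the degrees by a smooth penalty. An isolation argument shows that every good approximate optimum nearly agrees with the exact one on most of the coordinates where the latter is integral. Sampling a few trees from the approximate optimum makes most of these coordinates exactly integral.

> 1. Add slack vertices so that the constraints become $d_x(v)=k_v$ for $v\in W$, where $W$ is the original vertex set. Set $I=\emptyset$ and $t=k$.
> 2. While $W\neq\emptyset$:
>    - Use Theorem 8 to find a sparse fractional tree $x'$ with degrees close to $t$.
>    - Delete from $E$ the edges with $x'_e=0$. Set $I=\{e:x'_e=1\}$ and $t_v=d_{x'}(v)$.
>    - Remove from $W$ every $v$ with $d_E(v)\le k_v+2$.
> 3. Take a cheapest spanning tree $T$ with $I\subseteq T\subseteq E$, and discard the added vertices.
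>
> **Figure 1.** The algorithm.

Several ingredients come from earlier work. The rule for dropping constraints and the accompanying count are in the style of [20, 1, 16]. Merging by symmetric exchanges is the idea behind swap rounding [8]. Hörsch [14] and Illingworth et al. [15] show that two spanning trees can be balanced at every vertex up to a constant; we need a weaker balance, but very quickly. We also use the Frank–Wolfe method [11] and the threshold argument of the isolation lemma [18]. A random objective plays a related role in discrepancy minimization [10].

Section 2 proves Theorem 1. Section 3 adds lower bounds on the degrees, and Section 4 discusses violation 1.

## 2 The Algorithm and its Analysis

We identify edge sets with their characteristic vectors, and $\|\cdot\|$ is the maximum norm.

**Prescribing the Degrees.** We first turn the bounds into equations. With Section 3 in mind, we allow integer lower bounds $l(v)$ in the relaxation; for Theorem 1 take $l=0$. We may assume $0\le l(v)\le u(v)\le d_E(v)$.

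Add a vertex $v^*$, joined to some $v_0\in V$ by an edge of cost 0. For each $v\in V$, add $u(v)-l(v)$ *slack vertices*, each joined to both $v$ and $v^*$ by edges of cost $K=2|V|C$. Let $D$ be the number of slack vertices. Put $k_{v_0}=u(v_0)+1$, and $k_v=u(v)$ for the other $v\in V$.

Any feasible $x$ extends to a fractional spanning tree of the new graph with cost $c(x)+KD$ and degree exactly $k_v$ at each $v\in V$. To see this, take the edge $v_0v^*$, and attach each slack vertex fractionally to its two neighbours in the right proportion.

Conversely, let $T'$ be a spanning tree of the new graph with cost less than $LP+KD+1$. By the choice of $K$, it has exactly $D$ edges at slack vertices, so these are all leaves. Deleting them and $v^*$ gives a spanning tree $T$ of $G$ with cost $c(T')-KD$ and
$$l(v)+(d_{T'}(v)-k_v)\ \le\ d_T(v)\ \le\ u(v)+(d_{T'}(v)-k_v).\tag{1}$$
From now on $n$, $m$ and $C$ denote the number of vertices, the number of edges and the cost bound of the new graph. The construction multiplies $m$ by $O(1)$ and $C$ by $O(m)$.

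The state of the algorithm is $(E,I,W,t)$. Let $P$ be the convex hull of the spanning trees $T$ with $I\subseteq T\subseteq E$, which we call the *trees of $P$*. Write $Ax=(d_x(v))_{v\in W}$ and
$$P(\lambda)=\{x\in P:\ \|Ax-t\|\le\lambda\}.$$

**Simultaneous Exchanges.** An *exchange* for a spanning tree $T$ consists of an entering edge $e=ab\notin T$, one of its ends $a$, called the *anchor*, and a leaving edge $f$ on the path $T[a,b]$. Its *stem* is the part of this path from $a$ up to and including $f$. A set of exchanges is *free* if performing any subset of them gives a spanning tree.

**Lemma 2.** *A set of exchanges with pairwise edge-disjoint stems can be split into three free sets in time $O(n)$.*

*Proof.* Root $T$, and give each tree edge the preorder and postorder numbers of its lower end in one depth-first search. Consider an exchange, let $v$ be the lower end of $f$, and call the part of $T[a,b]$ after the stem its *remainder*. There are three cases.

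- The stem traverses $f$ downwards. Then the remainder lies below $v$, so all its edges follow $f$ in preorder.
- The stem traverses $f$ upwards, and $b$ precedes $v$ in preorder. The lower end of each edge of the remainder is a proper ancestor of $v$, or an ancestor of $b$ (possibly $b$ itself). So all these edges precede $f$ in preorder.
- The stem traverses $f$ upwards, and $b$ follows $v$ in preorder. Since $b$ is not below $v$, it also follows $v$ in postorder. So all edges of the remainder follow $f$ in postorder.

Split the exchanges according to these cases. As the stems are disjoint, the leaving edge of one exchange can meet the path of another only in its remainder. Each class can therefore be ordered so that no exchange removes an edge from the path of a later one. Performing any subset in this order keeps a spanning tree at every step. $\square$

**Merging Trees.** The next lemma replaces an average of trees by one tree.

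**Lemma 3.** *Let $q\geq 2$ be a power of two, let $x$ be the average of $q$ given trees of $P$, and let $w$ be edge weights. With $O(qn\log^2n)$ operations we can find a tree $T$ of $P$ such that $w(T)\le w(x)$ and $|d_T(v)-d_x(v)|=O(\log n\log q)$ for all $v$.*

*Proof.* By merging in pairs, it suffices to treat two trees $T_1,T_2$. Root both. Let $D_1=T_1\setminus T_2$, $D_2=T_2\setminus T_1$, and
$$\Psi_i=\sum_v\max\{d_{D_i}(v)-2,\,0\},\qquad \Psi=\Psi_1+\Psi_2.$$
While $\Psi>0$ we perform the following step, in which we assume $\Psi_1\ge\Psi_2$ by symmetry.

Mark each edge of $D_1$ whose upper end in $T_1$ meets at least three edges of $D_1$. At least $\Psi_1$ edges are marked. Every marked edge shares its upper end with another one. Hence, in the ancestor order on marked edges, every edge with a descendant has at least two children. It follows that at least half of the marked edges have no marked edge below them. For each such edge $e$, let $Q_e$ be the vertex set of the subtree of $T_1$ below $e$. These sets are disjoint.

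Walk in $T_2$ from the end of $e$ inside $Q_e$ towards its other end, and let $f_e$ be the first edge that leaves $Q_e$. Then $f_e\in D_2$, because $e$ is the only edge of $T_1$ leaving $Q_e$. Draw an arc from $e$ to $e'$ if $f_e$ enters $Q_{e'}$. This digraph has no loops and has outdegree at most 1, so it is 3-colourable. Keep a largest colour class.

Now no retained $f_e$ enters a retained set $Q_{e'}$. Replacing $e$ by $f_e$ in $T_1$, for any subset of the retained edges, therefore gives a tree. In $T_2$, the exchanges in which $e$ enters and $f_e$ leaves have the walks above as their stems, and these are edge-disjoint. By Lemma 2, at least a third of them form a free set. Let $S$ be the set of their entering edges, so that $|S|\ge\Psi_1/18$.

For each $e\in S$ we may now independently choose a sign $\varepsilon_e$. For $+1$ we replace $e$ by $f_e$ in $T_1$, and for $-1$ we replace $f_e$ by $e$ in $T_2$. Both remain trees of $P$, and $T_1+T_2$ changes by $\sum_{e\in S}\varepsilon_e(f_e-e)$.

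To choose the signs, form a multigraph with one edge for each $e\in S$, joining the upper end of $e$ in $T_1$ to the upper end of $f_e$ in $T_2$. Orient it so that indegree and outdegree differ by at most 1 everywhere, and let the orientation determine the signs. A vertex is the lower end of at most one $e$ and at most one $f_e$. So each degree of $T_1+T_2$ changes by at most 3. By negating all signs if necessary, we also ensure that $w(T_1)+w(T_2)$ does not increase.

Both $D_i$ shrink, and all of $S$ leaves $D_1$. Removing $j$ edges at a vertex of degree $d\ge3$ lowers its term in $\Psi_1$ by $\min\{j,d-2\}\ge j/3$. Thus $\Psi$ drops by at least $\Psi/108$, and it vanishes after $O(\log n)$ steps. The degrees of the two trees then differ by at most 2, and we return the one of smaller weight.

The walks in one step have total length at most $n$. Each move is found in time $O(\log n)$ from the preorder of $T_2$, and everything else in the step takes linear time. $\square$

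**Segments.** Fix a tree $T$ of $P$ and take its centroid decomposition. A centroid of $T$ gets level 1, centroids of the components left by its removal get level 2, and so on. There are $h\le1+\log_2n$ levels. Let $B(p)$ be the component for which $p$ was chosen as centroid. Distinct components of the same level are disjoint and non-adjacent in $T$, and every path of $T$ has a unique vertex of least level.

For an edge $e=ab\in E\setminus T$, walk along $T[a,b]$ from $a$. Let $a=p_0,p_1,\dots,p_j$ be the vertices at which the level reaches a new minimum. The paths $T[p_i,p_{i+1}]$ are the *segments of $e$ on the side of $a$*. The segments on the two sides of $e$ partition $T[a,b]$.

If $T[p,p']$ is a segment on the side of $a$, then
$$T[a,p']-p'\subseteq B(p)\qquad\text{and}\qquad p\in B(p').\tag{2}$$
In particular, a segment is determined by its start $p$ and the level of $p'$. The total length of all distinct segments is therefore at most $h\sum_p|B(p)|\le h^2n$. The vertices $p_i$ are exactly the vertices $p$ of $T[a,b]$ with $a\in B(p)$, so they can be found with $O(h)$ ancestor queries.

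A *plan* is a set of exchanges, each assigned a segment, such that:

- the segment belongs to the entering edge, is on the side of the anchor, and contains the leaving edge;
- the segments are distinct, and the leaving edges are distinct and outside $I$.

The *outcome* of the plan is the vector $z=T+\sum(e-f)$, summed over its exchanges. It need not be a tree. The polytope $Z$ of the introduction is the convex hull of all outcomes.

**Lemma 4.** *Every tree $T'$ of $P$ is the outcome of a plan.*

*Proof.* Form a digraph with three layers: the edges of $T'\setminus T$, the segments, and the edges of $T\setminus T'$. Each edge of the first layer points to its segments on both sides. Each segment points to those of its edges that lie in the third layer. We need $|T'\setminus T|$ vertex-disjoint paths from the first layer to the third.

Let $X$ be a set of nodes meeting all such paths. Form a graph on the vertices of $T$ from $T\cap T'$, the edges in $X$, and one new edge joining the ends of each segment in $X$. This graph connects the ends of every edge of $T'$, so it is connected. Hence $|T\cap T'|+|X|\ge n-1$, that is, $|X|\ge|T'\setminus T|$. Menger's theorem gives the paths. $\square$

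Let $q$ be the least power of two that is at least $3(1+\log_2n)^2$.

**Lemma 5.** *Given a plan with outcome $z$, we can find $q$ trees of $P$ with average $T+(z-T)/q$ in time $O(qn)$.*

*Proof.* Group the exchanges by the levels of the two ends of their segments. There are at most $h^2$ groups. Within a group, the segments start at distinct vertices $p$ of the same level. By (2), every edge of a stem has an end in the corresponding $B(p)$, so the stems are edge-disjoint. Lemma 2 splits each group into three free sets. Perform each free set on its own copy of $T$, and add unchanged copies until there are $q$ trees. $\square$

**A Coarse Oracle.** We can now optimize subject to degree constraints that hold up to a polylogarithmic error.

**Theorem 6.** *There is a number $L=O(\log^4n)$, $L\ge1$, with the following property. Suppose that $P(1)\ne\emptyset$, and let $\|w\|\le U$ and $0<\varepsilon\le1\le U$. Using $O(\log^2n\,\log(nU/\varepsilon))$ minimum cost flow computations, we can deterministically find a tree $T\in P(L)$ with*
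$$w(T)\le\min_{y\in P(1)}w(y)+\varepsilon.$$

*Proof.* Round the weights to multiples of $\varepsilon/(4n)$, which costs at most $\varepsilon/2$ in the guarantee. Let $w_{\min}$ be the minimum of the rounded weights over $P(1)$. Start from any tree $T$ of $P$ and repeat the following step.

Root $T$. Build a network with a node for each vertex, a node for each edge of $T\setminus I$, and two nodes $\sigma^-,\sigma^+$ for each segment $\sigma$. Its arcs have capacity 1 and are as follows:

- $b\to\sigma^-$ with cost $w_e$, whenever $\sigma$ is a segment of $e=ab$ on the side of $a$;
- $\sigma^-\to\sigma^+$, and $\sigma^+\to f$ for each $f\in\sigma\setminus I$, with cost 0;
- an arc from each $f\in T\setminus I$ to its upper end, with cost $-w_f$.

There are $O(m\log^2m)$ arcs. We require flow conservation at all nodes except the vertices, and write $\phi_v$ for the net outflow at a vertex $v$. Integral flows correspond exactly to plans, and the cost of the flow is $w(z)-w(T)$.

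The quantity $\phi_v$ accounts for the whole change in degree at $v$, except for entering edges anchored at $v$ and a leaving edge with lower end $v$. By (2), at most $h^2$ segments can be used with anchor $v$. Hence
$$-1\ \le\ d_z(v)-d_T(v)-\phi_v\ \le\ h^2.\tag{3}$$
For each $v\in W$ we impose
$$\lfloor t_v\rfloor-d_T(v)-h^2-1\ \le\ \phi_v\ \le\ \lceil t_v\rceil-d_T(v)+2.\tag{4}$$
With one extra node joined to all vertices, this is a minimum cost circulation problem with integer bounds.

By Lemma 4, every $y\in P(1)$ is a convex combination of outcomes. By (3), the same combination of their flows satisfies (4). An optimal integral flow therefore has an outcome $z$ with $w(z)\le w_{\min}$. By (3) and (4), it satisfies $\|Az-t\|\le h^2+3$.

Applying Lemma 5 and then Lemma 3 gives a tree $T^+$ of $P$ with
$$w(T^+)-w_{\min}\le(1-1/q)\,(w(T)-w_{\min}),$$
$$\|AT^+-t\|\le(1-1/q)\,\|AT-t\|+O(\log n\log q).$$
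We replace $T$ by $T^+$. After $O(q\log(nU/\varepsilon))$ steps, the first quantity is at most $\varepsilon/2$ and the second is $O(q\log n\log q)$. $\square$

**Extreme Points are Sparse.** The following count is standard; see [1, 16]. We use it only in the analysis. For $y\in P$, let $F_y=\{e:0<y_e<1\}$, and put
$$\mu_0(y)=\sum_{e\in F_y}(1-y_e)=|\{e:y_e>0\}|-(n-1),$$
$$\mu_1(y)=\sum_{e\in F_y}y_e=(n-1)-|\{e:y_e=1\}|.$$

**Lemma 7.** *If $y$ is an extreme point of $\{x\in P:Ax=Ay\}$, then $\mu_0(y)\le|W|$ and $\mu_1(y)\le|W|$.*

*Proof.* By uncrossing, the rank constraints of the graphic matroid that are tight at $y$ are spanned by those of a chain of edge sets ending in $E$. The differences of consecutive sets partition $F_y$ into nonempty parts, say $j$ of them. As $y$ is extreme, $|F_y|\le j+|W|$. Each part $X$ has an integer sum, so $1\le y(X)\le|X|-1$. Summing over the parts bounds both $\mu_0(y)$ and $\mu_1(y)$ by $|F_y|-j$. $\square$

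**One Round.** Fix $r=\lceil100\ln(n+m)\rceil$ and $\delta=1/(50r)$ for the whole algorithm. Let $F=E\setminus I$ be the current set of undecided edges.

**Theorem 8.** *Suppose that $W$ and $F$ are nonempty, and let $x\in P$ satisfy $Ax=t$. Without knowing $x$, and with $\log^{O(1)}(mC)$ calls to Theorem 6, we can find with high probability a point $x'\in P$ such that*

*(a) $c(x')\le c(x)+\delta$;*

*(b) $\|Ax'-t\|\le5\delta$;*

*(c) $\mu_0(x')$ and $\mu_1(x')$ are both at most $|W|+\delta|F|$.*

*Proof.* Set
$$\beta=\frac{\ln(2n)}{\delta},\qquad\gamma=\frac{\delta}{4\beta L^2},\qquad\theta=\frac{\gamma\delta}{16},\qquad s=\Big\lceil\frac{32}{\gamma\delta}\Big\rceil,$$
$$N=\Big\lceil\frac{2L^2}{\delta^2}\ln\frac{16n}{\gamma}\Big\rceil,\qquad\zeta=\frac{\theta}{Ns^2},\qquad\eta=\frac{\theta}{s|F|}.$$
Apart from $\eta$, these numbers and their inverses are at most polylogarithmic in $m$.

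For $\xi\in\mathbb R^W$, define the penalty
$$\psi(\xi)=\frac1\beta\ln\Big(\frac1{|W|}\sum_{v\in W}\cosh(\beta \xi_v)\Big).$$
We have $\psi\ge0$, $\psi(0)=0$ and $\psi(\xi)\ge\|\xi\|-\delta$. The second derivative of $\psi$ in a direction $\xi'$ is $\beta$ times the variance of a distribution that gives positive mass to each of the values $\pm \xi'_v$. So $\psi$ is strictly convex, and
$$\psi(\xi+\xi')\le\psi(\xi)+\nabla\psi(\xi)\cdot \xi'+\tfrac\beta2\|\xi'\|^2.\tag{5}$$

Let $x^-$ minimize $c$ over $P(L)$, and put $R=c(x)-c(x^-)+\delta$. Since $\delta\le R\le3nC$, some power of two $\rho\in[\delta/(6nC),1]$ satisfies $\delta/2<\rho R\le\delta$. Assume for now that we know $\rho$.

A *trial* has three steps.

1. Choose $g_e$ independently and uniformly from $\{0,\eta,\dots,(s-1)\eta\}$ for $e\in F$, and set $g=0$ on $I$. Define
$$H(y)=\rho\,(c(y)-c(x))+g(y)+\psi(Ay-t).$$
The unknown constant $c(x)$ plays no role in minimizing $H$.
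2. Find trees $T_1,\dots,T_J\in P(L)$ whose average $\bar y$ satisfies $H(\bar y)\le\min_PH+\zeta$.
3. Draw $N$ of these trees independently and uniformly, and let $x'$ be their average.

We show how to carry out step 2, and then that a trial satisfies (a)–(c) with probability at least $\gamma/4$.

*The exact optimum.* By strict convexity of $\psi$, all minimizers of $H$ over $P$ have the same image under $A$. On the points of $P$ with this image, $H$ is affine. So we may choose a minimizer $y^*$ to which Lemma 7 applies.

We have $0\le g(y)\le\theta$ on $P$. For $y\in P(L)$, this gives
$$H(y)\ge-\rho R+\|Ay-t\|-\delta\ge\|Ay-t\|-2\delta.$$
The convex set $\{y\in P:H(y)\le2\delta\}$ thus contains $x$ but no point with $4\delta<\|Ay-t\|\le L$. It therefore lies in $P(4\delta)$. Since $H(x)+\zeta\le2\delta$, both $y^*$ and any $\bar y$ as in step 2 belong to $P(4\delta)\subseteq P(1)$.

*Step 2.* Use Theorem 6 with $\varepsilon=\zeta/2$. Obtain $T_1$ from the weights $\rho c+g$. For $j\ge2$, obtain $T_j$ from the weights $\nabla H(y_{j-1})$, where $y_j$ denotes the average of $T_1,\dots,T_j$. Put $\Delta_j=H(y_j)-H(y^*)$.

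Since $y^*\in P(1)$, the oracle's guarantee, convexity and (5) give $\Delta_1\le\zeta/2+\beta L^2/2$ and
$$\Delta_j\le\Big(1-\frac1j\Big)\Delta_{j-1}+\frac{\zeta}{2j}+\frac{2\beta L^2}{j^2}\qquad(j\ge2).$$
Multiplying by $j$ and summing yields $\Delta_J\le\zeta/2+2\beta L^2(1+\ln J)/J$. This is at most $\zeta$ for some $J=\log^{O(1)}m$.

*Cost.* Compare $\bar y$ with $(1-\gamma)x+\gamma x^-$. By (5),
$$\rho\,(c(\bar y)-c(x))\le H(\bar y)\le-\gamma\rho(R-\delta)+\theta+\tfrac12\beta\gamma^2L^2+\zeta.$$
The last three terms add up to at most $\gamma\delta/4\le\gamma\rho R/2$. Hence
$$c(\bar y)-c(x^-)\le(1-\gamma)(R-\delta)+\gamma R/2\le(1-\gamma/2)R.$$
Given $g$, the variable $c(x')-c(x^-)$ has mean $c(\bar y)-c(x^-)$. It is nonnegative because $x'\in P(L)$. By Markov's inequality, it is at most $R$ with probability at least $\gamma/2$, and this event is (a).

*Degrees.* The degree of $v\in W$ in a sampled tree lies in an interval of length $2L$. By Hoeffding's inequality, $\|Ax'-A\bar y\|>\delta$ has probability at most $2n\exp(-N\delta^2/(2L^2))\le\gamma/8$. So (b) fails with probability at most $\gamma/8$.

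*Sparsity.* Let $w^*=\nabla H(y^*)$. Then $y^*$ minimizes $w^*$ over $P$, and by convexity
$$w^*(\bar y)-w^*(y^*)\le H(\bar y)-H(y^*)\le\zeta.\tag{6}$$
For an edge $e\in F$ with $y^*_e\in\{0,1\}$, define its *margin* as the minimum of $w^*(T)-w^*(y^*)$ over the trees $T$ of $P$ that disagree with $y^*$ on $e$. The margin is infinite if there is no such tree. Call $e$ *stable* if its margin is at least $\eta$, and *unstable* otherwise.

Fix all coordinates of $g$ except $g_e$, and suppose that $y^*_e=0$ for some value of $g_e$. If $g_e$ is increased, the same $y^*$ remains a minimizer. Since the image of the minimizers under $A$ is unique, $w^*$ changes only in coordinate $e$. Its minimum over $P$ stays the same, while every tree containing $e$ becomes heavier by at least $\eta$. Thus at most one value of $g_e$ makes $e$ unstable with $y^*_e=0$. Decreasing $g_e$ gives the same conclusion for $y^*_e=1$. So the expected number of unstable edges is at most $2|F|/s$.

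Next, let $T^*$ be a tree in a convex decomposition of $y^*$. It minimizes $w^*$ over $P$ and agrees with $y^*$ on all integral coordinates. Let $T$ be any tree of $P$. Brualdi's exchange theorem [5] gives a bijection $\pi:T\setminus T^*\to T^*\setminus T$ such that each $T^*+e-\pi(e)$ is a spanning tree. These trees contain $I$. Each difference $w^*_e-w^*_{\pi(e)}$ is therefore nonnegative, and it is at least $\eta$ if $e$ or $\pi(e)$ is stable. Consequently $T$ disagrees with $y^*$ on at most $2(w^*(T)-w^*(y^*))/\eta$ stable edges.

By (6), the expected number of stable edges on which some sampled tree disagrees with $y^*$ is at most $2N\zeta/\eta=2|F|/s$. Let $Y$ count the edges with $y^*_e\in\{0,1\}$ and $x'_e\ne y^*_e$. We have shown that $\mathbb E[Y]\le4|F|/s$, and so
$$\Pr[Y>\delta|F|]\le4/(s\delta)\le\gamma/8.$$
The counting formulas for $\mu_0$ and $\mu_1$ give $\mu_i(x')\le\mu_i(y^*)+Y$. By Lemma 7, (c) fails with probability at most $\gamma/8$.

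*Repetition.* With the right $\rho$, a trial satisfies (a)–(c) with probability at least $\gamma/2-\gamma/8-\gamma/8=\gamma/4$. Run $O(\gamma^{-1}\log m)$ trials for each of the $O(\log(mC))$ candidates for $\rho$. Conditions (b) and (c) can be checked, and we return the cheapest outcome that satisfies both. $\square$

**Proof of Theorem 1.** Each round of Figure 1 has a point $x\in P$ with $Ax=t$. In the first round, take the extension of an optimal solution of the relaxation. In later rounds, take the previous $x'$. With high probability, the first $r$ applications of Theorem 8 all succeed. During these rounds, (b) gives $|d_{x'}(v)-k_v|\le5\delta r=0.1$ for all $v\in W$.

Let $\Phi=|W|+\delta|F|$ at the start of a round, and let $W'$, $F'$, $\Phi'$ be the values at its end. A vertex of $W'$ meets at least $k_v+3$ edges of the support of $x'$. Hence the sum of $1-x'_e$ over the edges of $F'$ at $v$ is at least $2.9$. In particular, $F'\ne\emptyset$ whenever $W'\neq\emptyset$. Since each edge has two ends, (c) gives
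$$|W'|\le\frac{2\mu_0(x')}{2.9}\le0.69\,\Phi,\qquad|F'|=\mu_0(x')+\mu_1(x')\le2\Phi.\tag{7}$$
As $\delta\le1/5000$, even the weaker bound $|W'|\le0.98\,\Phi$ implies $\Phi'\le0.99\,\Phi$. Initially $\Phi\le n+m$, so $W$ is empty after at most $r$ rounds.

The final tree uses only edges that were present when $v$ left $W$, so its degree at $v$ is at most $k_v+2$. It costs no more than the last $x'$, which by (a) costs at most $LP+KD+r\delta<LP+KD+1$. The degree and cost guarantees now follow from the reduction and (1).

It remains to bound the running time. There are $\log^{O(1)}(mC)$ steps of Theorem 6 in total. Each consists of one flow computation and near-linear work. The gradients need only polylogarithmically many bits of precision, since the oracle rounds its weights anyway. Finally, a minimum cost flow in a network with $M$ arcs and integer data of absolute value at most $U$ can be found deterministically in time $M^{1+o(1)}\log^2U$ [9, 4]. $\square$

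**Minimum Spanning Trees of Small Degree.** Let $k^*$ be the least maximum degree of a minimum spanning tree, the quantity studied in [19, 6]. For every $k\ge k^*$, the relaxation with uniform bound $k$ has the cost of a minimum spanning tree as its value. Search for $k$ by bisection. Accept a value if the algorithm, stopped at its time bound, returns a minimum spanning tree of maximum degree at most $k+2$. With high probability no tested $k\ge k^*$ is rejected, which gives the following.

**Corollary 9.** *For integer costs of absolute value at most $C$, a minimum spanning tree of maximum degree at most $k^*+2$ can be found with high probability in time $m^{1+o(1)}\log^{O(1)}C$.*

## 3 Adding Lower Bounds

Theorem 8 controls the degrees from both sides, so only the rule for dropping constraints has to change.

**Theorem 10.** *Suppose that the relaxation with integer bounds $l(v)\le d_x(v)\le u(v)$ is feasible and has value $LP$. Within the time bound of Theorem 1, we can find with high probability a spanning tree $T$ with $c(T)<LP+1$ and*
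$$l(v)-6\le d_T(v)\le u(v)+2\qquad\text{for all }v.$$
*Alternatively, we can guarantee $l(v)-4\le d_T(v)\le u(v)+3$.*

*Proof.* Remove $v$ from $W$ only when $d_E(v)\le k_v+2$ and $d_I(v)\ge k_v-6$. Every later tree then has degree between $k_v-6$ and $k_v+2$ at $v$, and (1) gives the stated bounds.

At a vertex that stays in $W$, the incident edges of $F'$ satisfy $\sum(1-x'_e)\ge2.9$ or $\sum x'_e\ge6.9$. The first inequality of (7) becomes
$$|W'|\le\frac{2\mu_0(x')}{2.9}+\frac{2\mu_1(x')}{6.9}\le0.98\,\Phi,$$
which suffices. For the second guarantee, use the thresholds $k_v+3$ and $k_v-4$, and note that $2/3.9+2/4.9<0.98$. $\square$

## 4 What About $k+1$?

We do not obtain the guarantee of Singh and Lau at every vertex. The count has enough room, however, to give it on any set of pairwise non-adjacent vertices.

**Theorem 11.** *In Theorem 1, we can also require $d_T(v)\le u(v)+1$ for all $v$ in a given independent set $S$ of $G$.*

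*Proof.* Remove a vertex $v\in S$ from $W$ only when $d_E(v)\le k_v+1$. Let $a=|W'\cap S|$ and $b=|W'\setminus S|$. Counting as in (7) gives $1.9a+2.9b\le2\Phi$. Since no edge has both ends in $S$, we also have $1.9a\le\Phi$. Therefore
$$|W'|=a+b\le\frac{2+1/1.9}{2.9}\,\Phi<0.88\,\Phi,$$
and the rest of the proof is unchanged. $\square$

If the stricter rule is used at all vertices, the factor $2/2.9$ in (7) becomes $2/1.9$, and the count shows no progress. Higher accuracy would bring this factor close to 1, but not below it. We leave open whether violation 1 at every vertex, at optimum cost, can be achieved in almost-linear time. We also leave open whether the randomness in Theorem 8 can be removed.
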